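# FROM UNKNOWN NOISE TO KNOWN GAUSSIAN NOISE IN LOW-RANK ERROR-IN-VARIABLES REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear regression when \(N\) training and test covariates lie in a common unknown subspace of \(\mathbb R^p\) of fixed dimension. Each entry is noisy and is observed with known probability \(\rho\). The noise entries are independent, centered and subgaussian, with a known variance bound \(\sigma^2\). Their laws are otherwise unknown and may all differ. We assume bounded covariates and a well-conditioned calibration sample of size \(\sqrt N+1/\rho\), up to logarithms.

We construct randomized principal component scores that are jointly Gaussian up to \(o(1)\) in total variation. Their means are the latent factors in a common, nearly orthogonal basis. Their variance is the known number \((1+\eta)\sigma^2/(\rho p)\), for any small fixed \(\eta>0\). It suffices that \(\rho p\ge C\log^2N\), and this order is necessary when \(\rho=1\). Ordinary scores can require \(p\) of order \(N\). Consequently, every prediction problem on the latent factors with bounded loss has minimax risk between those of two classical Gaussian measurement error problems, up to \(o(1)\). The main tool is a distribution-free central limit theorem for a randomized sample mean, with optimal total variation error \(e^{-\Theta(\sqrt p)}\).

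*Keywords:* principal component regression, error-in-variables, missing data, comparison of experiments, central limit theorem.

## 1. Introduction

We consider regression with corrupted high-dimensional covariates and a response that need not be linear. There are \(n\) labeled and \(m\) unlabeled observations, with

\[
y_i=f(u_i)+\varepsilon_i,\qquad x_i=Vu_i .
\]

Here \(u_i\in\mathbb R^r\) is a latent factor and \(V\in\mathbb R^{p\times r}\) is unknown. The covariate \(x_i\) is not observed. Each of its entries is revealed with probability \(\rho\), in the noisy form

\[
z_{ij}=x_{ij}+w_{ij}.
\]

Agarwal, Shah and Shen [1] analyzed principal component regression (PCR) in this setting for linear \(f\). They showed that it generalizes when the test covariates lie in the span of the training covariates, and that it needs no knowledge of the noise distribution. They closed by asking for an extension to nonlinear models.

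The obstacle is the noise that survives the principal component step. It has variance of order \(1/(\rho p)\) and an unknown law, and the bias it causes does not decrease with \(n\). Classical methods remove such bias from nonlinear models, but most of them require the law of the measurement error [6]. This leads to two questions. (1) Can the unknown noise be converted into known noise without losing precision? (2) How many covariates does the conversion require?

### 1.1. Contributions

Our main result (Theorem 4.2) converts the \(N=n+m\) corrupted covariates into scores that are close, in joint total variation, to

\[
\xi_i=Mu_i+\sqrt{1+\eta}\,\tau G_i,\qquad \tau^2=\frac{\sigma^2}{\rho p}.
\tag{1}
\]

The \(G_i\) are independent standard Gaussian vectors, and \(M\) is one nearly orthogonal matrix. We assume fixed rank, bounded factors and loadings, independent noise entries of variance at most \(\sigma^2\), and a small calibration sample. The number of observed entries per row must be of order \(\log N\) for bounded noise, \(\log^2N\) for subgaussian noise and \(\log^3N\) for subexponential noise. Each order is necessary already for \(\rho=1\) (Theorem 4.3).

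The conversion does not involve \(f\). It therefore applies to every function class and every shift between the training and test factors. For bounded losses, the minimax risk lies, up to \(o(1)\), between the risks of model (1) at variances \((1\pm\eta)\tau^2\) (Corollary 4.1). As an illustration, we obtain a root-\(n\) training error for polynomial regression under a nonlinear form of subspace inclusion (Corollary 4.2).

The construction rests on a result about a single mean (Theorem 4.1). Take \(p\) independent subgaussian observations with common mean \(\theta\), unknown laws and variances at most \(\sigma^2\). From them one can draw a sample from \(\mathcal N(\theta,(1+\eta)\sigma^2/p)\), up to total variation error \(Ce^{-c\sqrt p}\). The normal approximation to the sample mean can have error of order \(p^{-1/2}\).

### 1.2. Key comparisons

*Assumptions.* Our design conditions follow from the boundedness, balanced spectrum and subspace inclusion conditions of [1], when the rank is fixed and calibration rows are set aside. Our noise condition is stronger in one respect, because [1] allows dependence within a row. Under such dependence the conversion is impossible (Remark 4.2).

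*Algorithms.* PCR treats estimated factors as if they were exact. Our procedure replaces each score by a random draw from an explicit density. Any method designed for known Gaussian measurement error can then be applied unchanged.

### 1.3. Related literature

Inference with estimated factors classically assumes \(\sqrt n/p\to0\) [2], and a bias appears when this fails [10]. Nonparametric factor-augmented bounds also contain a term polynomial in \(1/p\) [8]. With repeated measurements, unknown noise can be handled for polynomial responses [13]. It can also be handled for general responses when the rows are identically distributed and further independence or completeness conditions hold [14, 17]. These results concern particular estimators or identification, and do not reduce the whole experiment to a Gaussian one.

**Table 1.** Approaches to covariate noise.

| Literature | Response | Noise law | Treatment of the noise |
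|---|---|---|---|
| PCR [1] | linear | unknown | reduced by projection |
| Factor augmentation [2, 8] | linear or smooth | unknown | reduced by projection |
| Classical corrections [6] | nonlinear | usually known | corrected model by model |
| Replicates [13, 14, 17] | nonlinear | unknown, i.i.d. rows | corrected model by model |
| This work | arbitrary | unknown, independent entries | made Gaussian with known variance |

Gaussian approximations of experiments, such as [7], start from a known family and have polynomial error. Bootstrap calibration of \(N\) simultaneous tests is valid for \(\log N=o(\sqrt p)\) [9], but it concerns null tail probabilities and not the joint law of the statistics.

The closest methodological work is by Lou, Bresler and Pananjady [15]. They reduce one model to another by constructing a signed kernel and discarding its negative part, and we follow that plan. Their reductions to Gaussian location models start from a known noise law, and the variance grows as the error decreases. Our kernel works for all admissible laws at once and loses only a factor \(1+\eta\). It is an operator version of the Poisson estimator of an exponential [4, 5]. Simulating from a law that depends on an unknown mean is also the subject of Bernoulli factories [16].

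### 1.4. Organization

Section 2 gives the model, Section 3 the procedure and Section 4 the results. Sections 5, 6 and 7 prove the three theorems, and Section 8 concludes. Appendix A states the standard tools.

### 1.5. Notation

We write \(|\cdot|\) for the Euclidean norm, \(\|\cdot\|\) for the operator norm and \(\|\cdot\|_1\) for the total mass of a signed measure. Thus \(\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1\). The product \(a\cdot t\) is bilinear, also for complex vectors. The constants \(C,c>0\) depend only on the fixed parameters \(r,\mu,\sigma,\kappa,\alpha,\eta\) introduced below, and on any further parameter that a statement fixes.

## 2. Problem Setup

### 2.1. Observation model

Rows \(1,\dots,n\) are training rows and rows \(n+1,\dots,N\) are test rows. There is also a set \(I_0\) of \(n_0\) unlabeled calibration rows. Every entry is observed independently with probability \(\rho\), independently of the noise, and the pattern of missing entries is visible. The factors are deterministic unless stated otherwise. The procedure knows \(r\), \(\rho\) and the bounds \(\mu,\sigma\) below.

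### 2.2. Modeling assumptions

**Assumption 2.1** (Common subspace). All rows satisfy \(x_i=Vu_i\) with \(|u_i|\le1\). Moreover \(V^TV=pI\), and the rows \(v_j\) of \(V\) satisfy \(|v_j|\le\mu\).

**Assumption 2.2** (Calibration spectrum). \(n_0^{-1}\sum_{i\in I_0}u_iu_i^T\succeq\mu^{-2}I\).

**Assumption 2.3** (Covariate noise). The \(w_{ij}\) are independent and centered, with variance at most \(\sigma^2\). For some \(\alpha\in[1,\infty]\),

\[
\mathbb P(|w_{ij}|>\kappa x)\le2e^{-x^\alpha}\qquad(x\ge1).
\]

For \(\alpha=\infty\), tail conditions of this form mean that the variable is bounded by \(\kappa\). We put \(\bar\alpha=\alpha/(\alpha+2)\), with \(\bar\alpha=1\) for \(\alpha=\infty\).

To relate these to [1], suppose that all \(|x_{ij}|\le1\), that the training matrix \(X\) has rank \(r\) with \(r\)-th singular value at least \(\sqrt{np}/\mu\), and that subspace inclusion holds. Then \(|u_i|^2=|x_i|^2/p\le1\) and \(|v_j|^2\le\mu^2n^{-1}\sum_{i\le n}x_{ij}^2\le\mu^2\). By Chebyshev's inequality, \(n_0\) randomly chosen training rows satisfy Assumption 2.2, with \(2\mu\) in place of \(\mu\), with probability \(1-O(1/n_0)\). They can be set aside for calibration.

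Since each entry has its own noise law, the noise may depend on the covariate. Binary measurements with mean \(x_{ij}\) are an example.

### 2.3. Goals

We seek scores with joint law (1), under the weakest possible condition on \(\rho p\). We then use them to transfer prediction guarantees from the Gaussian model.

## 3. Gaussianized Principal Component Scores

Fix \(\eta\in(0,1/2]\) and put \(\gamma=\eta/100\). Whenever a step cannot be carried out, its output is zero.

### 3.1. The sampler

The input is \(T_1,\dots,T_K\in\mathbb R^r\). Set

\[
\lambda=(1-2\gamma)K,\qquad s^2=(1+2\gamma)K/\lambda^2,
\]

and let \(\phi_\theta\) be the density of \(\mathcal N(\theta,s^2I)\). Draw \(\nu\sim\mathrm{Poisson}(\lambda)\). If \(\nu\le K\), choose a uniformly random set \(\mathcal I\subseteq\{1,\dots,K\}\) of size \(\nu\) and form

\[
g=\prod_{k\in\mathcal I}\bigl(1-\lambda^{-1}T_k\cdot\nabla\bigr)\phi_0 .
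\tag{2}
\]

This function is a Gaussian density times a polynomial, and its integral is one. Return a draw from the density \(g_+/\int g_+\).

The reason for (2) is as follows. For independent inputs with common mean \(\theta\), a product of \(\nu\) such operators has expectation \(\mathbb E(1-\theta\cdot\nabla/\lambda)^\nu=e^{-\theta\cdot\nabla}\). This is translation by \(\theta\), whatever the laws of the inputs. The main task is to show that the negative part of \(g\) is negligible.

### 3.2. Calibration

Put \(b=\lceil128\mu^4/\gamma^3\rceil\) and \(B=\lceil b/((1-\gamma)\rho)\rceil\).

1. Choose a uniformly random set \(J_0\) of \(\lceil\gamma p\rceil\) columns. Let \(J\) be its complement and \(q=|J|\). With missing entries set to zero, form \(\widehat\Gamma=\sum_{i\in I_0}z_{i,J}z_{i,J_0}^T\).
2. Let \(\widetilde V\) be \(\sqrt q\) times the matrix of the top \(r\) left singular vectors of \(\widehat\Gamma\). Project each row onto the ball of radius \(2\mu\). Call the result \(\widehat V\), with rows \(\hat v_j\).
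3. Draw \(K_1=\lfloor q/B\rfloor\) disjoint blocks \(B_k\subseteq J\) of size \(B\), uniformly at random. Put \(A_k=B^{-1}\sum_{j\in B_k}\hat v_j\hat v_j^T\), and call block \(k\) *regular* if \(\|A_k-I\|\le\gamma\). Repeat the draw, at most \(N\) times, until at least \((1-\gamma)K_1\) blocks are regular.
4. Keep \(\lceil(1-\gamma)K_1\rceil\) regular blocks. Of these, \(\lceil\gamma K_1\rceil\) are *pilot* blocks and the remaining \(K\) are *main* blocks.

### 3.3. Scores

Each training or test row \(z\) is processed separately, with fresh randomness. A kept block is *available* if at least \(b\) of its entries are observed. In that case let \(S_k\) be a uniformly random set of \(b\) observed entries of the block, and define

\[
t_k(a)=A_k^{-1}\,\frac1b\sum_{j\in S_k}\hat v_j\,(z_j-\hat v_j\cdot a),\qquad a\in\mathbb R^r .
\]

Let \(\tilde u\) be the average of \(t_k(0)\) over the available pilot blocks. For main blocks put

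\[
T_k=t_k(\tilde u)/\sigma_b,\qquad \sigma_b^2=(1+3\gamma)\sigma^2/b .
\]

Run the sampler with parameter \(K\), choosing \(\mathcal I\) among the available main blocks. Multiply its output by \(\sigma_b\) and add \(\tilde u\). Finally, add independent centered Gaussian noise with covariance \(((1+\eta)\tau^2-\sigma_b^2s^2)I\). The result is the score \(\xi\).

## 4. Main Results

### 4.1. Reduction to Gaussian noise

We begin with a single mean.

**Theorem 4.1.** *There is a randomized map, depending only on \(p,r,\sigma,\eta\), with the following property. Let \(X_1,\dots,X_p\in\mathbb R^r\) be independent with common mean \(\theta\). Suppose their covariances are at most \(\sigma^2I\) and \(\mathbb P(|X_j-\theta|>\kappa x)\le2e^{-x^\alpha}\) for \(x\ge1\). Then the law \(Q\) of the output satisfies*

\[
\mathrm{TV}\Bigl(Q,\ \mathcal N\bigl(\theta,(1+\eta)\sigma^2p^{-1}I\bigr)\Bigr)\le C\exp(-cp^{\bar\alpha}).
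\]

The main theorem allows an unknown subspace and missing entries.

**Theorem 4.2.** *Let Assumptions 2.1–2.3 hold and let \(N\ge2\). There is a constant \(C_0\) such that the following holds whenever*

\[
\rho p\ge C_0(\log N)^{1+2/\alpha},\qquad n_0\ge(\sqrt N+1/\rho)\log^8(n_0p).
\tag{3}
\]

*With probability at least \(1-C/\log N\) over the calibration stage, there is a matrix \(M\) with \(\|M^TM-I\|\le\eta\) such that*

\[
\mathrm{TV}\Bigl(\mathrm{Law}(\xi_1,\dots,\xi_N\mid\text{calibration}),\ \bigotimes_{i=1}^N\mathcal N\bigl(Mu_i,(1+\eta)\tau^2I\bigr)\Bigr)\le\frac{C}{\log N}.
\]

*The event and the matrix \(M\) depend only on \(V\) and the calibration stage.*

A change of basis is unavoidable, because \(V\) is determined only up to rotation. The benchmark \(\tau^2\) is the variance in the ideal case. When \(V\) is known, \(\rho=1\) and the noise is \(\mathcal N(0,\sigma^2)\), the statistic \(V^Tz_i/p\sim\mathcal N(u_i,\tau^2I)\) is sufficient for \(u_i\).

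### 4.2. Out-of-sample prediction

A *prediction problem* consists of a family of joint laws for \((u_1,\dots,u_N,Y,\Theta)\), with \(|u_i|\le1\), and a loss \(\ell(\widehat\Theta,\Theta)\in[0,1]\). The variable \(Y\) is observed and \(\Theta\) is the target. Typically \(Y\) holds the training responses and \(\Theta=(f(u_i))_{i>n}\). The function class is unrestricted, and the designs may be fixed or random.

Let \(R_{\rm EIV}\) be the minimax risk, over randomized procedures, given \(Y\), the corrupted rows and an independent calibration sample. The worst case includes all admissible \(V\), calibration designs and noise laws, where Assumption 2.3 holds conditionally on \((u,Y,\Theta)\). We assume that this model is nonempty.

Let \(R_{\rm G}(v,\eta)\) be the minimax risk given \(Y\) and \(\xi_i=Mu_i+\sqrt v\,G_i\). Here \(M\) is unknown and satisfies \(\|M^TM-I\|\le\eta\).

**Corollary 4.1.** *Under (3), with \(C_0\) large enough, every prediction problem satisfies*

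\[
R_{\rm G}\bigl((1-\eta)\tau^2,0\bigr)-\frac C{\log N}\ \le\ R_{\rm EIV}\ \le\ R_{\rm G}\bigl((1+\eta)\tau^2,\eta\bigr)+\frac C{\log N}.
\]

*The lower bound remains valid if the noise is known to be i.i.d. \(\mathcal N(0,\sigma^2)\). For the lower bound we assume that this law is admissible.*

*Proof.* For the upper bound, apply a procedure for the Gaussian model to the scores. Theorem 4.2 applies conditionally on \((u,Y,\Theta)\), and \(M\) is independent of these variables.

For the lower bound, suppose we are given Gaussian scores with variance \(v=(1-\eta)\tau^2\) and orthogonal \(M\). Fix an admissible \(V_0\). Simulate the calibration rows and the missingness pattern. If row \(i\) has observed set \(S\), let its observed entries be \(V_{0,S}\xi_i\) plus centered Gaussian noise with covariance

\[
\sigma^2I-vV_{0,S}V_{0,S}^T .
\]

This matrix is positive semidefinite when \(\|V_{0,S}^TV_{0,S}\|\le\rho p/(1-\eta)\). By Lemma A.2, that holds for all rows except with probability \(CNe^{-c\rho p}\le C/N\). On this event the simulated data follow the model with \(V=V_0M\) and \(\mathcal N(0,\sigma^2)\) noise. ∎

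Thus, when Gaussian noise is admissible, arbitrary unknown noise is essentially no harder than known Gaussian noise at the same variance bound.

We illustrate this with polynomial responses of fixed degree \(d\). Let \(\psi(u)=(1,u,u^{\otimes2},\dots,u^{\otimes d})\) and \(\Sigma=n^{-1}\sum_{i\le n}\psi(u_i)\psi(u_i)^T\).

**Assumption 4.1** (Polynomial inclusion). Every polynomial of degree at most \(d\) that vanishes at all training factors also vanishes at all test factors.

If this fails, some test response is not identified even from clean data. The condition allows test points outside the convex hull of the training points.

**Corollary 4.2.** *Let the conditions of Theorem 4.2 and Assumption 4.1 hold. Let \(f=\beta\cdot\psi\) with \(|\beta|\) bounded, and let the nonzero eigenvalues of \(\Sigma\) be bounded away from zero. Let the \(\varepsilon_i\) be centered with bounded variance, and independent of each other and of the corrupted covariates. Then, as \(n\to\infty\), the mean test response \(m^{-1}\sum_{i>n}f(u_i)\) can be estimated with error*

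\[
O_P\bigl(n^{-1/2}+(m\rho p)^{-1/2}\bigr).
\]

*Proof.* By Theorem 4.2 we may work in model (1). Replacing \(u_i\) by \(Mu_i\) transforms \(\psi\) by a well-conditioned matrix and preserves the hypotheses up to constants. So take \(M=I\), and write \(v=(1+\eta)\tau^2\).

For a polynomial \(P\), let \(P^\sharp(\xi)=\mathbb E_GP(\xi+\mathrm i\sqrt v\,G)\). This is the classical unbiased estimator of \(P(u)\) [18], and its variance is \(O(v)\) for bounded \(u\). Set

\[
\widehat\Sigma=\frac1n\sum_{i\le n}(\psi\psi^T)^\sharp(\xi_i),\qquad
\hat h=\frac1n\sum_{i\le n}\psi^\sharp(\xi_i)y_i,\qquad
\hat a=\frac1m\sum_{i>n}\psi^\sharp(\xi_i).
\]

The first two estimate \(\Sigma\) and \(\Sigma\beta\) with error \(O_P(n^{-1/2})\). The third estimates \(a=m^{-1}\sum_{i>n}\psi(u_i)\) with error \(O_P(\tau m^{-1/2})\).

Let \(\widehat\Sigma^-\) invert the eigenvalues of \(\widehat\Sigma\) above \(n^{-1/4}\) and set the others to zero. With probability tending to one it has the same rank as \(\Sigma\), so \(\|\widehat\Sigma^--\Sigma^\dagger\|=O_P(n^{-1/2})\) by Lemma A.4. Assumption 4.1 puts \(a\) in the range of \(\Sigma\). Hence the target is \(a^T\Sigma^\dagger\Sigma\beta\), and \(\hat a^T\widehat\Sigma^-\hat h\) has the stated error. ∎

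The bound has no term of order \(1/(\rho p)\). By contrast, least squares on scores with noise variance \(\tau^2\) attenuates even a linear slope by a factor \(1-\Theta(\tau^2)\).

### 4.3. Optimality

**Theorem 4.3.** *Fix \(A\ge1\). Let \(r=1\), \(\rho=1\), let \(V=(1,\dots,1)^T\) be known, and let \(0<v\le A\sigma^2/p\).*

*(a) For every randomized function of one row, there are admissible \(u\) and noise laws under which the output is at total variation distance at least \(\exp(-Cp^{\bar\alpha})\) from \(\mathcal N(u,v)\).*

*(b) Suppose \(p\le c(\log N)^{1+2/\alpha}\). For every randomized procedure using all rows jointly, there are admissible factors and noise laws under which the output is at total variation distance at least \(1-CN^{-1/2}\) from every mixture, over \(|M|\ge1/2\), of the laws \(\bigotimes_i\mathcal N(Mu_i,v)\).*

**Remark 4.1** (Ordinary scores). In this setting the ideal principal component score is the row mean. Let \(u_i=0\), and let the noise be i.i.d. with nonzero third moment. The standardized scores then have third moment of order \(p^{-1/2}\), even after Gaussian noise of comparable variance is added. The average of their cubes has standard deviation \(O(N^{-1/2})\). Their distance from the Gaussian model therefore tends to one when \(N/p\to\infty\).

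**Remark 4.2** (Dependence within rows). Let \(\epsilon_i\) be independent random signs. The data \(z_{ij}=\sigma\epsilon_i/\sqrt p\) can arise from \(u_i=\sigma\epsilon_i/\sqrt p\) with no noise. They can also arise from \(u_i=0\) with a subgaussian noise vector of the kind allowed in [1]. In model (1), the statistic \(N^{-1}\sum_i\xi_i^2\) separates these cases as \(N\to\infty\). So independence cannot simply be dropped, however large \(p\) is.

## 5. Proof of Theorem 4.1

We analyze the sampler with unequal input means, since Theorem 4.2 needs this. The inequality of the means has only a second-order effect.

**Proposition 5.1.** *Let \(T_1,\dots,T_K\) be independent, with \(\mathbb P(|T_k|>\kappa'x)\le\kappa'e^{-x^\alpha}\) for \(x\ge1\). Write \(\mathbb ET_k=\theta+d_k\), where \(\sum_kd_k=0\). Suppose that*

\[
\frac1K\sum_k\mathbb E\,T_kT_k^T\preceq I,\qquad|\theta|\le\frac12,\qquad\frac1K\sum_k|d_k|^2\le\delta^2\le\frac1{100}.
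\]

*Then there is a function \(h\) with \(\int h\phi_\theta=0\) and \(\int h^2\phi_\theta\le C\delta^4\) such that the output law \(Q\) of the sampler satisfies*

\[
\|Q-(1+h)\phi_\theta\|_1\le C\exp(-cK^{\bar\alpha}).
\]

*The constants depend only on \(r,\gamma,\alpha,\kappa'\).*

*Key lemmas.* The following three lemmas are proved in Sections 5.1–5.3. In the last two, the hypotheses of the proposition are in force, and we set \(g=0\) when \(\nu>K\).

**Lemma 5.1** (Negative part). *Let \(\varphi\) be the standard Gaussian density on \(\mathbb R^r\). Suppose that finitely many vectors satisfy \(\sum_ka_ka_k^T\preceq(1-\gamma/2)I\) and \(\max_k|a_k|\le\beta\le c\). Then the negative part of \(\prod_k(1-a_k\cdot\nabla)\varphi\) has integral at most \(Ce^{-c/\beta^2}\).*

**Lemma 5.2** (Second moment). \(\mathbb E\|g\|_1^2\le C\).

**Lemma 5.3** (Mean). *There is an \(h\) as in Proposition 5.1 with \(\|\mathbb Eg-(1+h)\phi_\theta\|_1\le Ce^{-cK}\).*

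*Proof of Proposition 5.1.* We may assume that \(K\) is large. Let \(x=K^{1/(\alpha+2)}\), with \(x=1\) if \(\alpha=\infty\), so that \(K/x^2=K^{\bar\alpha}\). Define

\[
\mathcal E=\Bigl\{\max_k|T_k|\le\kappa'x,\quad\Bigl\|\sum_kT_kT_k^T\Bigr\|\le(1+\gamma)K\Bigr\}.
\]

A union bound, together with Lemma A.2 applied to \(T_k\mathbf 1\{|T_k|\le\kappa'x\}\), gives \(\mathbb P(\mathcal E^c)\le C\exp(-cK^{\bar\alpha})\).

Rescale space by \(s\). Since \((\lambda s)^2=(1+2\gamma)K\), on \(\mathcal E\) the vectors \(a_k=T_k/(\lambda s)\), \(k\in\mathcal I\), satisfy the hypotheses of Lemma 5.1 with \(\beta=\kappa'x/\sqrt K\). Off \(\mathcal E\), we use Cauchy–Schwarz and Lemma 5.2. This gives

\[
\mathbb E\!\int g_-\le Ce^{-cK^{\bar\alpha}}+\bigl(\mathbb E\|g\|_1^2\bigr)^{1/2}\mathbb P(\mathcal E^c)^{1/2}\le Ce^{-cK^{\bar\alpha}}.
\]

When \(\nu\le K\) we have \(\int g=1\), and hence \(\|g_+/\int g_+-g\|_1=2\int g_-\). Therefore

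\[
\|Q-\mathbb Eg\|_1\le\mathbb P(\nu>K)+2\,\mathbb E\!\int g_- .
\]

The Poisson tail is at most \(e^{-cK}\), and Lemma 5.3 finishes the proof. ∎

*Completing the proof of Theorem 4.1.* We may assume that \(p\) is large. Let \(\tilde u\) be the average of the first \(\lceil\gamma p\rceil\) observations. By Bernstein's inequality, \(|\tilde u-\theta|\le\gamma\sigma\) except with probability \(Ce^{-cp}\).

Given such a \(\tilde u\), the remaining \(K\) vectors \(T_k=(X_k-\tilde u)/((1+\gamma)\sigma)\) satisfy Proposition 5.1 with \(\delta=0\). Multiply the output by \((1+\gamma)\sigma\) and add \(\tilde u\). Up to the stated error, the result is Gaussian with mean \(\theta\) and known variance \((1+\gamma)^2\sigma^2s^2\le(1+\eta)\sigma^2/p\) in each coordinate. Add independent Gaussian noise to make up the difference. ∎

### 5.1. Proof of Lemma 5.1

Call the function \(F\). Integration by parts gives

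\[
\int e^{t\cdot y}F(y)\,dy=e^{t\cdot t/2}\prod_k(1+a_k\cdot t),\qquad t\in\mathbb C^r .
\tag{4}
\]

For real \(t\) with \(|t|\le R:=\gamma/(16\beta)\), let \(\Lambda(t)\) be the logarithm of (4), and put \(a_k(t)=a_k/(1+a_k\cdot t)\). Then

\[
\nabla\Lambda(t)=t+\sum_ka_k(t),\qquad H_t:=\nabla^2\Lambda(t)=I-\sum_ka_k(t)a_k(t)^T .
\]

Since \((1-\gamma/2)(1-\gamma/16)^{-2}\le1-\gamma/4\), we have \((\gamma/4)I\preceq H_t\preceq I\). Fourier inversion of \(e^{t\cdot y}F(y)\) yields

\[
F(y)=\frac{e^{\Lambda(t)-t\cdot y}}{(2\pi)^r}\int e^{\mathrm i\omega\cdot(\nabla\Lambda(t)-y)}\,e^{-\omega^TH_t\omega/2}\,e^{E_t(\omega)}\,d\omega ,
\tag{5}
\]

where

\[
E_t(\omega)=\sum_k\chi\bigl(a_k(t)\cdot\omega\bigr),\qquad\chi(x)=\log(1+\mathrm ix)-\mathrm ix-x^2/2 .
\]

For all real \(x\) we have \(\operatorname{Re}\chi(x)\le0\) and \(|\chi'(x)|=x^2/|1+\mathrm ix|\le x^2\). Consequently

\[
|e^{E_t(\omega)}|\le1,\qquad|e^{E_t(\omega)}-1|\le|E_t(\omega)|\le\tfrac13\sum_k|a_k(t)\cdot\omega|^3\le\beta|\omega|^3 .
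\tag{6}
\]

*Positivity near the center.* At \(y=\nabla\Lambda(t)\), the integral in (5) is real. By (6) it is at least \((2\pi)^{r/2}-C\beta\), which is positive for small \(\beta\).

Let \(\bar a=\sum_ka_k\) and \(D=\gamma R/4\). If \(|y-\bar a|<D\), the function \(\Lambda(t)-t\cdot y\) has positive radial derivative on the sphere \(|t|=R\). Its minimum over the ball is therefore interior, and there \(\nabla\Lambda(t)=y\). So \(F(y)>0\) whenever \(|y-\bar a|<D\).

*The tails.* If \(|y-\bar a|\ge D\), take \(t=D(y-\bar a)/|y-\bar a|\) in (5). Since \(\Lambda(t)\le|t|^2/2+\bar a\cdot t\),

\[
|F(y)|\le Ce^{D^2/2-D|y-\bar a|}\le Ce^{-D|y-\bar a|/2}.
\]

For \(D\ge1\), the integral over this region is at most \(Ce^{-D^2/4}\). Finally, \(D=\gamma^2/(64\beta)\). ∎

### 5.2. Proof of Lemma 5.2

Let \(\zeta\) be a standard complex Gaussian vector and put \(t=\zeta/s\). By (4), the transform \(\mathcal B\) of Lemma A.1 satisfies

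\[
\mathcal Bg(t)=e^{-\theta\cdot t}\prod_{k\in\mathcal I}(1+T_k\cdot t/\lambda)\qquad(\nu\le K).
\tag{7}
\]

For fixed \(t\), the nonnegative numbers \(c_k=\mathbb E|1+T_k\cdot t/\lambda|^2\) have average

\[
\bar c\le1+2\,\theta\cdot\operatorname{Re}t/\lambda+|t|^2/\lambda^2 .
\]

By Maclaurin's inequality, the average of \(\prod_{k\in\mathcal I}c_k\) over sets of size \(\nu\) is at most \(\bar c^{\,\nu}\). Also \(\mathbb E\bar c^{\,\nu}=e^{\lambda(\bar c-1)}\). Hence \(\mathbb E|\mathcal Bg(t)|^2\le e^{|t|^2/\lambda}\). By Cauchy–Schwarz and Lemma A.1,

\[
\mathbb E\|g\|_1^2\le\mathbb E\int g^2/\phi_\theta\le\mathbb E\exp\bigl(|\zeta|^2/(\lambda s^2)\bigr).
\]

The right side is a finite constant, because \(\lambda s^2=(1+2\gamma)/(1-2\gamma)>1\). ∎

### 5.3. Proof of Lemma 5.3

Let \(e_\ell(t)\) be the \(\ell\)-th elementary symmetric polynomial in \(d_1\cdot t,\dots,d_K\cdot t\), and let \((K)_\ell\) be the falling factorial. Given \(\nu\le K\), the product in (7) has expectation

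\[
\sum_{\ell\le\nu}\frac{(\nu)_\ell}{(K)_\ell}\,\lambda^{-\ell}e_\ell(t)\,(1+\theta\cdot t/\lambda)^{\nu-\ell}.
\]

A Poisson variable satisfies \(\mathbb E[(\nu)_\ell\,\Psi(\nu-\ell)]=\lambda^\ell\,\mathbb E\Psi(\nu)\). Averaging over \(\nu\) therefore gives

\[
\mathcal B(\mathbb Eg)(t)=\sum_{\ell=0}^K\frac{e_\ell(t)}{(K)_\ell}R_\ell(t),\qquad
R_\ell(t)=e^{-\theta\cdot t}\,\mathbb E\bigl[(1+\theta\cdot t/\lambda)^\nu;\ \nu\le K-\ell\bigr].
\]

Without the restriction on \(\nu\), the function \(R_\ell\) would equal one. Moreover, for \(t=\zeta/s\),

\[
|e^{-\theta\cdot t}|^2\,\mathbb E|1+\theta\cdot t/\lambda|^{2\nu}=e^{|\theta\cdot t|^2/\lambda}\le e^{|\zeta|^2/4}.
\]

Cauchy–Schwarz now gives

\[
|R_\ell(t)|^2\le e^{|\zeta|^2/4},\qquad|R_0(t)-1|^2\le\mathbb P(\nu>K)\,e^{|\zeta|^2/4}.
\tag{8}
\]

The term \(\ell=1\) vanishes because \(\sum_kd_k=0\). For the higher terms we use a known type of bound on symmetric polynomials of centered numbers [11, 12]. Put \(S=\sum_k|d_k\cdot t|^2\). Since \(s^2\ge1/K\), we have \(S\le K^2\delta^2|\zeta|^2\). The inequality \(|1+z|^2\le e^{2\operatorname{Re}z+|z|^2}\) shows that

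\[
\Bigl|\prod_k(1+w\,d_k\cdot t)\Bigr|\le e^{|w|^2S/2}\qquad(w\in\mathbb C).
\]

Cauchy's estimate on the circle \(|w|^2=\ell/S\) gives \(|e_\ell(t)|\le(eS/\ell)^{\ell/2}\). Also \((K)_\ell\ge(K/e)^\ell\). With \(x^2=e^3\delta^2|\zeta|^2\), it follows that

\[
\sum_{\ell\ge2}\frac{|e_\ell(t)|}{(K)_\ell}\le\sum_{\ell\ge2}\frac{x^\ell}{\sqrt{\ell!}}\le\sqrt2\,x^2e^{x^2}.
\]

Let \(H=\sum_{\ell\ge2}e_\ell R_\ell/(K)_\ell\). This function is entire, real on \(\mathbb R^r\) and zero at the origin. Since \(2e^3\delta^2+1/4<0.7\), we have \(\mathbb E|H(\zeta/s)|^2\le C\delta^4\). By Lemma A.1, \(H=\mathcal B(h\phi_\theta)\) for a real function \(h\) with the required properties.

The transform of \(\mathbb Eg-(1+h)\phi_\theta\) is \(R_0-1\). By (8) and Lemma A.1, this difference has \(L^1\) norm at most \(C\,\mathbb P(\nu>K)^{1/2}\le Ce^{-cK}\). ∎

## 6. Proof of Theorem 4.2

We may assume that \(N\) is large. Put \(L=\log(n_0p)\), so that \(L\ge\frac12\log N\). The definitions give \(q\ge(1-2\gamma)p\), \(B\le(1+3\gamma)b/\rho\), \(K_1\ge(1-\gamma)q/B\) and \(K\ge(1-3\gamma)K_1\). Hence \(K\ge c\rho p\), and

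\[
\sigma_b^2s^2=\frac{(1+3\gamma)(1+2\gamma)\sigma^2}{(1-2\gamma)^2\,bK}\le(1+\eta)\tau^2 .
\]

So the last step of Section 3.3 is well defined. For each kept block set

\[
M_k=A_k^{-1}\frac1B\sum_{j\in B_k}\hat v_jv_j^T .
\]

The following lemma is proved in Section 6.1.

**Lemma 6.1.** *With probability at least \(1-C/\log N\), calibration succeeds and there is a matrix \(M_0\) such that, with \(e_j=v_j-M_0^T\hat v_j\),*

\[
\|M_0^TM_0-I\|\le2\gamma,\qquad\frac1q\sum_{j\in J}|e_j|^2\le\frac C{L^6},\qquad\frac1K\sum_{k\text{ kept}}\|M_k-M_0\|^2\le\frac{CL^3}{n_0}.
\]

Condition on such a calibration, and let \(M\) be the average of \(M_k\) over the main blocks. Then \(\|M-M_0\|^2\le CL^3/n_0\), so \(\|M^TM-I\|\le\eta\). Fix a row with factor \(u\).

*Removing unavailable blocks.* For the analysis, give each unavailable block a uniformly random \(b\)-subset \(S_k\), and define \(t_k\) from the unmasked values \(x_j+w_j\). The missingness pattern is exchangeable within each block. So all the \(S_k\) are independent uniform subsets, and they are independent of the availability indicators. In particular,

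\[
\mathbb E\,t_k(a)=M_ku-a,\qquad|t_k(a)|\le C\Bigl(1+|a|+\max_{j\in S_k}|w_j|\Bigr).
\tag{9}
\]

The availability indicators are i.i.d. By Chebyshev's inequality, a block is unavailable with probability at most \(1/(\gamma^2b)\le\gamma\).

List the available main blocks in random order, followed by the other main blocks in random order. This is a uniform permutation, independent of the \(t_k\) and of \(\tilde u\). Taking its first \(\nu\) elements gives the sampler of Section 3.1. It agrees with the actual procedure unless \(\nu\) exceeds the number of available main blocks. Comparing both numbers with \((1-3\gamma/2)K\) shows that this has probability at most \(Ce^{-cK}\).

*The pilot.* Let \(c_1>0\) be a small constant. Except with probability \(Ce^{-cK}\), at least half of the pilot blocks are available. By Lemma 6.1 and Cauchy–Schwarz, the average of \(M_ku\) over these blocks is then within \(C(L^3/n_0)^{1/2}\) of \(M_0u\). Bernstein's inequality and (9) give

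\[
\mathbb P(|\tilde u-M_0u|>c_1)\le Ce^{-cK}.
\]

Condition on a value of \(\tilde u\) with \(|\tilde u-M_0u|\le c_1\). The main blocks use other columns, so they remain independent.

*Checking Proposition 5.1.* We have

\[
z_j-\hat v_j\cdot\tilde u=w_j+\hat v_j\cdot(M_0u-\tilde u)+e_j\cdot u .
\]

The noise term is uncorrelated with the rest. It contributes at most \(\sigma^2A_k^{-1}/b\) to the second moment of \(t_k(\tilde u)\). Bounding the rest by Jensen's inequality, and using \(KB\ge q/2\), we get

\[
\frac1K\sum_{k\text{ main}}\mathbb E\,t_k(\tilde u)t_k(\tilde u)^T\preceq\Bigl(\frac{\sigma^2}{(1-\gamma)b}+Cc_1^2+\frac C{L^6}\Bigr)I .
\]

Here \(C\) does not depend on \(c_1\). For small \(c_1\) and large \(N\), the right side is at most \(\sigma_b^2I\).

By (9), the average mean of the \(T_k\) is \(\theta=(Mu-\tilde u)/\sigma_b\). For small \(c_1\) it satisfies \(|\theta|\le1/2\). The deviations are \(d_k=(M_k-M)u/\sigma_b\), so we may take \(\delta^2=CL^3/n_0\). The tail condition also follows from (9).

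Let \(Q_i\) be the law of the \(i\)-th score before the final addition of noise, and let \(P_i=\mathcal N(Mu_i,\sigma_b^2s^2I)\). After rescaling, the Gaussian law in Proposition 5.1 is \(P_i\), which does not depend on \(\tilde u\). Average over \(\tilde u\), taking \(h=0\) for its exceptional values. We obtain functions \(h_i\) with

\[
\int h_i\,dP_i=0,\qquad\int h_i^2\,dP_i\le C\delta^4,\qquad\|Q_i-(1+h_i)P_i\|_1\le Ce^{-c(\rho p)^{\bar\alpha}}\le CN^{-2}.
\]

The last inequality holds by (3) when \(C_0\) is large.

*Combining the rows.* The rows are independent given the calibration. Expanding the product gives

\[
\Bigl\|\bigotimes_iQ_i-\bigotimes_i(1+h_i)P_i\Bigr\|_1\le(1+CN^{-2})^N-1\le C/N .
\]

Since each \(h_i\) is centered, Cauchy–Schwarz gives

\[
\Bigl\|\bigotimes_i(1+h_i)P_i-\bigotimes_iP_i\Bigr\|_1^2\le(1+C\delta^4)^N-1 .
\]

By (3), \(N\delta^4\le CNL^6/n_0^2\le CL^{-10}\). The final addition of Gaussian noise cannot increase total variation. This proves the theorem. ∎

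### 6.1. Proof of Lemma 6.1

*The column split.* By Chebyshev's inequality, \(\|V_{J_0}^TV_{J_0}/|J_0|-I\|\le\gamma\) except with probability \(C/p\le C/\log N\). Since \(V^TV=pI\) and \(|J_0|\le q\), we then also have \(\|V_J^TV_J/q-I\|\le\gamma\). Condition on such a split.

The two column sets are disjoint, so

\[
\Gamma:=\mathbb E\widehat\Gamma=\rho^2V_J\Bigl(\sum_{i\in I_0}u_iu_i^T\Bigr)V_{J_0}^T .
\]

This matrix has the same column space as \(V_J\), and its \(r\)-th singular value is at least \(cn_0\rho^2p\).

*The subspace.* With missing entries set to zero, \(\mathbb E|z_i|^2\le C\rho p\) and \(\|\mathbb Ez_iz_i^T\|\le\rho^2p+C\rho\le C\rho^2p\). The vectors \(z_{i,J}\) and \(z_{i,J_0}\) are independent. So the variance parameter of \(\widehat\Gamma-\Gamma\) in Lemma A.3 is at most \(Cn_0\rho^3p^2\).

Next, \(|z_i|^2\) is at most the number of observed entries in row \(i\) times \((\mu+\max_{i\in I_0,j}|w_{ij}|)^2\). These two factors are independent. Binomial and subexponential tail bounds give \((\mathbb E\max_{i\in I_0}|z_i|^4)^{1/2}\le C\rho pL^3\). Lemma A.3 and the bound \(n_0\rho\ge L^8\) yield

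\[
\frac{(\mathbb E\|\widehat\Gamma-\Gamma\|^2)^{1/2}}{n_0\rho^2p}\le C\sqrt{\frac L{n_0\rho}}+\frac{CL^4}{n_0\rho}\le C\sqrt{\frac L{n_0\rho}} .
\]

Put \(\Delta=L/\sqrt{n_0\rho}\le L^{-3}\). By Markov's inequality and Lemma A.4, except with probability \(C/L\) there is an orthogonal matrix \(O\) such that

\[
\|\widetilde V-V_JW\|_F\le C\sqrt q\,\Delta,\qquad W=(V_J^TV_J/q)^{-1/2}O .
\]

The rows of \(V_JW\) have norm at most \(2\mu\), so the same bound holds for \(\widehat V\). It follows that \(\|\widehat V^T\widehat V/q-I\|\le C\Delta\).

Define \(M_0\) by least squares, so that \(V_J=\widehat VM_0+E\) with \(\widehat V^TE=0\). The rows of \(E\) are the vectors \(e_j\), and

\[
\|E\|_F\le\|V_J-\widehat VW^{-1}\|_F\le C\sqrt q\,\Delta .
\]

This is the second claim. The first follows from \(V_J^TV_J=M_0^T\widehat V^T\widehat VM_0+E^TE\).

*The blocks.* For a uniformly random block, \(\mathbb E\|A_k-\widehat V^T\widehat V/q\|_F^2\le16\mu^4/b\). It is therefore irregular with probability at most \(64\mu^4/(\gamma^2b)\le\gamma/2\). By Markov's inequality, each draw of the blocks is accepted with probability at least \(1/2\). All \(N\) draws fail with probability at most \(2^{-N}\), and the accepted draw has density at most \(2\) with respect to a uniform draw.

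Finally,

\[
M_k-M_0=A_k^{-1}\frac1B\sum_{j\in B_k}\hat v_je_j^T,\qquad\sum_{j\in J}\hat v_je_j^T=0 .
\]

For a uniform block, the variance bound for sampling without replacement gives

\[
\mathbb E\Bigl\|\frac1B\sum_{j\in B_k}\hat v_je_j^T\Bigr\|_F^2\le\frac{C\Delta^2}B\le\frac{CL^2}{n_0},
\]

where we used \(B\ge1/\rho\). Regular blocks have \(\|A_k^{-1}\|\le2\). Summing over blocks and applying Markov's inequality proves the third claim, except with probability \(C/L\). ∎

## 7. Proof of Theorem 4.3

The idea is that rare outliers can keep the likelihood ratio between two means bounded, whereas a Gaussian likelihood ratio is unbounded.

*Two kinds of rows.* Put

\[
\omega=p^{\bar\alpha},\qquad H=\kappa\sqrt{p/\omega},\qquad a=c_0e^{-\omega}/p,\qquad\theta=\frac{aH}{1-a},
\]

where \(c_0\le1/4\) is a small constant. A row of type 1 has \(u=\theta\) and no noise. A row of type 0 has \(u=0\), and each noise entry equals \(-H\) with probability \(a\) and \(\theta\) otherwise.

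This noise is centered. For small \(c_0\), its variance \(aH^2/(1-a)\) is at most \(\sigma^2\), and \(\theta\le\min(1,\kappa)\). For finite \(\alpha\), the tail condition holds because \(a\le e^{-\omega}=e^{-(H/\kappa)^\alpha}\). For \(\alpha=\infty\), it holds because \(H=\kappa\).

A row of type 1 always equals \((\theta,\dots,\theta)\). The two row laws therefore satisfy

\[
P_1\le\Lambda P_0,\qquad\Lambda=(1-a)^{-p}\le e^{2pa}\le2 .
\tag{10}
\]

*The Gaussian model violates (10).* Let \(y_0=\theta/4+8pv/H\), and let \(\Phi(x)\) be the mass that \(\mathcal N(x,v)\) gives to \([y_0,\infty)\). On this half-line, the density ratio of \(\mathcal N(\theta/2,v)\) to \(\mathcal N(0,v)\) is at least \(e^{4p\theta/H}\ge\Lambda e^{2pa}\). Hence

\[
\begin{aligned}
D:=\Phi(\theta/2)-\Lambda\Phi(0)&\ge(1-e^{-2pa})\,\Phi(\theta/2)\\
&\ge pa\;\mathbb P\bigl(\mathcal N(0,1)\ge8p\sqrt v/H\bigr)\ \ge\ e^{-C\omega}.
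\end{aligned}
\]

The last step uses \(p^2v/H^2\le A\sigma^2\omega/\kappa^2\).

*Part (a).* Inequality (10) is preserved by any randomized map, while \(\Phi(\theta)-\Lambda\Phi(0)\ge D\). So for one of the two types the total variation error is at least \(D/3\).

*Part (b).* If the constant in the hypothesis is small, then \(D\ge N^{-1/4}\). Draw the row types \(b_i\in\{0,1\}\) independently and uniformly. For an output \(\xi\), define

\[
S_\pm=\sum_{i=1}^N\mathbf 1\{\pm\xi_i\ge y_0\}\,\bigl(b_i-\Lambda(1-b_i)\bigr),\qquad\mathcal A_b=\{\xi:\max(S_+,S_-)\ge N^{3/4}/4\}.
\]

Consider any procedure. Given the data and its internal randomness, the \(b_i\) are independent. By (10), each summand has nonpositive conditional mean, and it is bounded by \(2\) in absolute value. Chebyshev's inequality shows that the output lies in \(\mathcal A_b\) with probability at most \(CN^{-1/2}\).

In the Gaussian model, \(\xi_i=M\theta b_i+\sqrt v\,G_i\). For every \(M\ge1/2\), the sum \(S_+\) is at least its value at \(M=1/2\). That value has mean \(ND/2\ge N^{3/4}/2\) and variance at most \(4N\). The same holds for \(S_-\) when \(M\le-1/2\). Thus, except with probability \(CN^{-1/2}\), we have \(\xi\in\mathcal A_b\) simultaneously for all \(|M|\ge1/2\).

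Some realization of \((b_i)\) makes the sum of these two error probabilities at most \(CN^{-1/2}\). For that realization, the set \(\mathcal A_b\) separates the output from every Gaussian mixture in the statement. ∎

## 8. Conclusion

In a low-rank model with independent subgaussian noise entries and a small calibration sample, order \(\log^2N\) observed covariates per row suffice to replace unknown noise by known Gaussian noise. The variance increases by an arbitrarily small factor, and the order \(\log^2N\) is necessary for fully observed data. This carries the noise-agnostic property of PCR over to arbitrary nonlinear prediction problems with bounded loss.

Several questions remain. We have kept the rank fixed and exact, and we have not optimized the constants, which are large. Theorem 4.3 treats only \(\rho=1\). Remark 4.2 rules out arbitrary dependence within a row, and it would be useful to know which forms of weak dependence still permit the reduction.

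## Appendix A: Standard Tools

**Lemma A.1** (Bargmann transform [3]). *Let \(\zeta\) have density \(\pi^{-r}e^{-|\zeta|^2}\) on \(\mathbb C^r\). For \(g\) with \(\int|g|^2/\phi_\theta<\infty\), define*

\[
\mathcal Bg(t)=e^{-\theta\cdot t-s^2t\cdot t/2}\int e^{t\cdot y}g(y)\,dy .
\]

*Then \(\int|g|^2/\phi_\theta=\mathbb E|\mathcal Bg(\zeta/s)|^2\). Every entire function \(H\) with \(\mathbb E|H(\zeta/s)|^2<\infty\) is the transform of a unique such \(g\), and \(g\) is real if \(H\) is real on \(\mathbb R^r\).*

**Lemma A.2** (Matrix Chernoff bound [19]). *Let \(W_k\) be independent positive semidefinite \(r\times r\) matrices with \(\|W_k\|\le R\) and \(\|\sum_k\mathbb EW_k\|\le S\). For \(0<x\le1\),*

\[
\mathbb P\Bigl(\Bigl\|\sum_kW_k\Bigr\|>(1+x)S\Bigr)\le r\exp\bigl(-x^2S/(3R)\bigr).
\]

**Lemma A.3** (Matrix moment bound [20]). *Let \(W=\sum_iW_i\) be a sum of independent centered \(d_1\times d_2\) random matrices, and let \(v=\max(\|\mathbb EWW^T\|,\|\mathbb EW^TW\|)\). With an absolute constant \(C\),*

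\[
(\mathbb E\|W\|^2)^{1/2}\le C\sqrt{v\log(d_1+d_2)}+C\log(d_1+d_2)\,\bigl(\mathbb E\max_i\|W_i\|^2\bigr)^{1/2}.
\]

**Lemma A.4** (Perturbation bounds [21, 22]). *Let \(\Gamma\) have rank \(r\) and smallest nonzero singular value \(s_r\). Let \(U\) and \(\widehat U\) hold the top \(r\) left singular vectors of \(\Gamma\) and \(\widehat\Gamma\). Then for some orthogonal matrix \(O\),*

\[
\|\widehat U-UO\|_F\le C\sqrt r\,\|\widehat\Gamma-\Gamma\|/s_r .
\]

*If two matrices \(A\) and \(A'\) have equal rank, then \(\|A'^\dagger-A^\dagger\|\le C\|A'^\dagger\|\,\|A^\dagger\|\,\|A'-A\|\). Both constants are absolute.*
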